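# THE CRITICAL COHERENCE FOR QUALITY-BLIND CERTIFICATION OF IMPROVEMENT IN MARKOV AGENTIC LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agentic loop edits an artifact under the verdicts of an evaluator, and its operator wants to know whether the edits raise a quality that nobody observes. Recent work shows that this cannot be decided when nothing links the evaluator to the quality. It proposes instead to stop the loop when the *coherence*, which measures how well recent edits line up, has faded. In this paper, we determine what the coherence proves about the quality once such a link is known. We consider finite, time-homogeneous Markov loops in which every edit can be undone and undoing it negates its update. The link is a known compact set that contains, for every edit, its log-odds against its reversal paired with its change in quality. For every such set, we find the least gain per change that is compatible with a given mean coherence, in the limit of long memory and long runs. The answer has an explicit critical coherence. Above it, the quality must grow linearly in the number of changes, up to a logarithmic term. Below it, the quality can fall linearly. For a Bradley–Terry evaluator and a generator that is reversible for the law of the first attempt, the critical coherence is zero, and the least gain per change at coherence $c$ is $2\sqrt c\,\operatorname{artanh}\sqrt c$ in units of log-odds. The guarantee rests on a finite-sample certificate that holds on a single trajectory at all rounds at once. It needs no independence, stationarity or mixing, and it does not depend on the dimension or the scale of the updates.

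## 1 INTRODUCTION

Many language model agents work by revision. A generator suggests an edit, an evaluator keeps or discards it, and the result is revised again. The quality that matters, such as the score on hidden tests, is unavailable during the run. Further rounds can help, but they can also do harm, since an imperfect evaluator can be followed to a worse artifact (Gao et al., 2023).

Anonymous (2026) studies detectors that are *quality-blind*, meaning that they see only the artifacts and the verdicts. That work proves that such a detector cannot find the sign of the change in quality, because replacing the quality $q$ by $1-q$ leaves the observations unchanged. It then proposes LOOPSTOP, which keeps a loop running while its updates are coherent. These two parts leave a gap. The algorithm treats coherence as a sign of progress, but no result connects coherence to a gain in quality. The impossibility argument, in turn, allows the evaluator to be wrong on every edit, whereas an operator usually knows something about its reliability. This leads to our question:

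> *Given what is known about the evaluator, how much true improvement does a coherent artifact path prove?*

The difficulty is that the detector has one trajectory of an unknown process that is far from equilibrium. Successive updates are dependent, and their sizes and direction can change without limit. Moreover, an evaluator that is right nine times in ten on every edit can still drive the quality steadily down. Our contributions are as follows.

**A finite-sample certificate of gain (Theorem 1).** Consider a Markov loop whose log-odds are within a known distance of a multiple of the change in quality. We show that a running sum of an explicit function of the coherence is a lower confidence bound on the gain since the first attempt.

**The exact rate and the critical coherence (Theorem 2).** For every compact calibration set, we determine the worst-case gain per change as a function of the mean coherence, for long memory and long runs. This covers biased and intransitive evaluators. The rate is negative below an explicit critical coherence and positive above it.

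**A quality guarantee for LOOPSTOP without independence (Theorem 3).** Suppose that the critical coherence is below $1/2$ and the memory is long. Then the changes that LOOPSTOP permits are paid for in true quality at a fixed positive rate, apart from an initial phase and a logarithmic term.

**Related work.** Other stopping rules for agentic loops use a verifier's scores (Hammar et al., 2026; Sadhuka et al., 2025) or a tuned distance between drafts (Shrivastava, 2026). Song et al. (2025) model agents as Markov chains and report evidence of approximate detailed balance. The closest mathematical results are the thermodynamic uncertainty relations, which bound mean entropy production by the mean and variance of a current (Barato & Seifert, 2015; Gingrich et al., 2016; Vo et al., 2022). Those are inequalities between expectations, which a detector with one transient run does not know. Our bounds hold for the realized path, and they concern a quality that may differ from the entropy production. Appendix A gives further discussion and credits the tools that we borrow.

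## 2 WHAT A QUALITY-BLIND DETECTOR CAN CERTIFY

Let $\xi_0$ be the first attempt, let $\xi_n$ be the artifact after $n$ further rounds, and let $q$ be a real-valued true quality. The *gain* is $G_n=q(\xi_n)-q(\xi_0)$. Appendix B lists the notation, and Appendix C contains the proofs.

**Assumption 1 (the loop is Markov and edits can be undone).** *The artifacts form a Markov chain on a finite set, with a positive initial law $p$ and a transition matrix $K$ such that $K(x,y)>0$ if and only if $K(y,x)>0$. An* edit *is a pair $x\ne y$ with $K(x,y)>0$. Each edit has an* update *$u(x,y)\in\mathbb R^d$, with $u(y,x)=-u(x,y)$.*

The detector knows none of $p$, $K$ and $q$, and no bound below depends on $d$ or on the number of artifacts. The difference of any fixed sketch or embedding is an admissible update. This includes the update of Anonymous (2026) without its round-dependent term for carried text.

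Each edit has a *margin* and a change in quality,

$$w(x,y)=\log\frac{p(x)K(x,y)}{p(y)K(y,x)},\qquad \Delta(x,y)=q(y)-q(x).$$

To interpret the margin, let the generator propose $y$ with probability $Q(x,y)$ and the evaluator accept it with probability $A(x,y)$. Call the generator *reversible* if $p(x)Q(x,y)=p(y)Q(y,x)$. An example is a generator that redraws a random block of positions from its conditional law under $p$. For a reversible generator,

$$w(x,y)=\log\frac{A(x,y)}{A(y,x)},$$

so the margin is the evaluator's log-odds in favor of the edit. A Bradley–Terry evaluator, which accepts with probability $1/(1+e^{-\beta\Delta})$, then has $w=\beta\Delta$. For other generators, the margin also includes the generator's asymmetry.

A *change* is a round that alters the artifact. Let $N_n$ count the changes in the first $n$ rounds, and let $u_k$ be the update of the $k$-th change. For a *memory* $\tau>1$, put $\lambda=(\tau-1)/(\tau+1)$ and

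$$M_k=(1-\lambda)\sum_{j=0}^{k-1}\lambda^j u_{k-j},\qquad V_k=(1-\lambda)\sum_{j=0}^{k-1}\lambda^j\|u_{k-j}\|^2,\qquad c_k=\frac{\|M_k\|^2}{V_k},$$

with $0/0=0$. The *coherence* $c_k\in[0,1]$ is that of Anonymous (2026) multiplied by the start-up factor $1-\lambda^k$. Write $r^+=\max\{r,0\}$, and define

$$\Phi(m)=2m\operatorname{artanh}m,\qquad \Phi_\eta(r)=\min_{r^+\le m<1}\big(\Phi(m)-\eta m\big)\qquad(r<1,\ \eta\ge0).$$

**Theorem 1 (the coherence certifies the gain).** *Let Assumption 1 hold, and let $|w-\beta\Delta|\le\eta$ on every edit, where $\beta>0$ and $\eta\ge0$. Fix $\tau>1$, $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$,*

$$\beta G_n\ \ge\ \sum_{k=1}^{N_n}\left[\Phi_\eta\!\Big((1-\alpha)\Big(\sqrt{c_k}-\frac6{\sqrt{\alpha\tau}}\Big)\Big)-\alpha\eta-\frac{8\log(5\tau)}{\alpha\tau}\right]-\frac1\alpha\log\frac{4n^4}{\delta}.\tag{1}$$

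The right side can be computed online by storing one vector and a few scalars. With $\alpha=\tau^{-1/3}$, every correction inside the bracket is $O(\tau^{-1/3})$. With $\eta=0$ and $\alpha=1/2$, a change contributes positively once $c_k$ exceeds a constant times $\log(5\tau)/\tau$. This is within a logarithmic factor of the value $1/\tau$ that Anonymous (2026) derives for updates with no common direction.

The proof bets on the direction of the updates in forward and in backward time. Each bet has a normalizing factor that depends on the unknown matrix $K$. We pair the bets so that a weighted geometric mean of the two factors is at most one at every artifact. This removes the need for mixing, and the likelihood ratio between the two directions of time supplies the gain. The main further step lets every window choose its own direction and its own scale, out of infinitely many, at a cost that is logarithmic in its length.

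## 3 THE CRITICAL COHERENCE

### 3.1 The Calibration Set

**Assumption 2 (what is known about the evaluator).** *There is a known compact set $R\subset\mathbb R^2$, with $R=-R$, that contains $(w(x,y),\Delta(x,y))$ for every edit.*

We call such a loop *$R$-calibrated*. The symmetry loses nothing, since reversing an edit negates both coordinates. To exclude trivial cases, we assume that $R$ is not contained in either coordinate axis. Let $w_{\max}>0$ be the largest margin in $R$, and let $c_{\max}=\tanh^2(w_{\max}/2)$. Define

$$g(w)=\min\{\Delta':(w',\Delta')\in\operatorname{conv}R,\ w'\ge w\}\qquad(0\le w\le w_{\max}),$$

$$\Psi_R(c)=\min_{\sqrt c\,\le\, m\,\le\sqrt{c_{\max}}}\ m\,g(2\operatorname{artanh}m)\qquad(0\le c\le c_{\max}).\tag{2}$$

Thus $g(w)$ is the worst average change in quality over mixtures of edits whose average margin is at least $w$. The *critical coherence* is

$$c^*=\tanh^2(w^*/2),\qquad w^*=\max\{w:(w,\Delta)\in\operatorname{conv}R,\ \Delta\le0\}.\tag{3}$$

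### 3.2 The Exact Gain at a Given Coherence

Let $B_n(c)=\big(\sum_{k\le N_n}(c-c_k)\big)^+$ denote the *shortfall*. It is zero when the mean coherence so far is at least $c$.

**Theorem 2 (the exact rate and the critical coherence).** *Let $R$ be as above and $\zeta>0$.*

*(i) For every $c\in[0,c_{\max}]$ there are $\tau_0$ and $C$, depending only on $R$, $c$ and $\zeta$, with the following property. For every $\tau\ge\tau_0$, every $\delta\in(0,1)$ and every loop satisfying Assumptions 1 and 2, with probability at least $1-\delta$,*

$$G_n\ \ge\ (\Psi_R(c)-\zeta)\,N_n-C\Big(B_n(c)+\log\frac{2n}\delta\Big)\qquad\text{for all }n\ge1.$$

*(ii) For every $c\in[0,c_{\max})$ and $\tau>1$ there is a sequence of loops, one for each horizon $n$, that satisfy Assumptions 1 and 2 and have reversible generators, such that with probability tending to one,*

$$N_n=\Omega(n),\qquad B_n(c)=0,\qquad G_n\le(\Psi_R(c)+\zeta)\,N_n.$$

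*(iii) The rate $\Psi_R(c)$ is negative for $0\le c<c^*$ and positive for $c^*<c\le c_{\max}$. Moreover, $c^*=0$ if and only if $R$ lies on a line $w=\beta\Delta$ with $\beta>0$.*

Intuitively, a path of coherence $m^2$ must take about $(1+m)/2$ of its steps forward and $(1-m)/2$ backward. A loop that starts from $p$ can sustain this imbalance only if its forward edits have an average margin of at least $2\operatorname{artanh}m$. Such edits raise the quality by at least $g(2\operatorname{artanh}m)$ on average, and a net fraction $m$ of the steps go forward. Theorem 2 says that no loop does worse than this one-dimensional picture, whatever the geometry of its updates.

### 3.3 The Quality at the Round at Which LOOPSTOP Stops

We recall the facts about LOOPSTOP that we need (Anonymous, 2026, Section 3.3). After a warm-up, it adds scores to a cumulative sum that is floored at zero. In our notation, the $k$-th change scores $\kappa_k-\tau c_k/(1+\lambda^k)$, where $\kappa_k$ is non-decreasing and capped at $\kappa=(\tau+1)/2$. An unchanged round scores a value in $[0,\kappa]$. The loop stops when the sum reaches $\Lambda^*=D(\kappa-1)-\kappa$, where $D$ is the tolerated delay.

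**Theorem 3 (LOOPSTOP without independence).** *Let Assumptions 1 and 2 hold, with $c^*<1/2\le c_{\max}$ and with a non-zero update on every edit. Let $0<\zeta<\Psi_R(1/2)$, take $\tau_0$ and $C$ from Theorem 2(i) at $c=1/2$, and run LOOPSTOP with $\tau\ge\tau_0$. Let $k_n$ count the changes up to round $n$ that were not scored at the cap. With probability at least $1-\delta$, at every round $n$ up to and including the stop,*

$$G_n\ \ge\ \big(\Psi_R(1/2)-\zeta\big)N_n-C\Big(k_n+D+\log\frac{2n}\delta\Big).$$

Read in the other direction, this bounds the number of changes that LOOPSTOP permits in terms of the gain that is available. It requires no assumption on the joint law of the coherence statistics.

## 4 EXAMPLES

Table 1 evaluates (3) for four kinds of evaluator, each paired with a reversible generator.

**Table 1:** The critical margin $w^*$, from which $c^*=\tanh^2(w^*/2)$.

| Evaluator | Calibration set | $w^*$ |
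|---|---|---|
| Bradley–Terry | $w=\beta\Delta$, $\lvert w\rvert\le w_{\max}$ | $0$ |
| Bradley–Terry with error | $\lvert w-\beta\Delta\rvert\le\eta$, $\lvert w\rvert\le w_{\max}$ | $\min\{\eta,w_{\max}\}$ |
| Fixed accuracy | $w=w_0\operatorname{sign}\Delta$, $0<b_0\le\lvert\Delta\rvert\le b_1$ | $w_0(b_1-b_0)/(b_1+b_0)$ |
| Unrelated to the quality | $\lvert w\rvert\le w_{\max}$, $\lvert\Delta\rvert\le b_1$ | $w_{\max}$ |

**For a Bradley–Terry evaluator, coherence and progress go together.** Here $\Psi_R(c)=\Phi(\sqrt c)/\beta\ge2c/\beta$. The rate in Theorem 3 is $\sqrt2\log(1+\sqrt2)/\beta\approx1.25/\beta$ per change.

There is also an elementary upper bound. Suppose that the updates are sketch differences of norm at most $b$, and that $q$ is $L$-Lipschitz in the sketch, as in Anonymous (2026). We have $\|\sum_{k\le N}u_k-\sum_{k\le N}M_k\|\le b\tau$ and $\|M_k\|\le b\sqrt{c_k}$. Hence $|G_n|\le Lb(N_n\sqrt{\bar c}+\tau)$, where $\bar c$ is the mean coherence. For long memory and $N_n\gg\tau+\log n$, the gain per change is therefore near zero exactly when the mean coherence is.

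**An accurate evaluator can drive the quality down.** Suppose that the evaluator is right with probability $0.9$ on every edit, and that edits change the quality by between $b_0$ and $3b_0$. Then $w_0=\log9$, $w^*=\log3$ and $c^*=1/4$. A sustained coherence above $1/4$ proves improvement, whereas at any lower level there is a loop whose quality falls linearly.

**The earlier impossibility is the extreme case.** If $R$ is invariant under $\Delta\mapsto-\Delta$, as in the last row, then $c^*=c_{\max}$ and no level certifies a gain. This invariance is what permits the replacement of $q$ by $1-q$.

## 5 CONCLUSION

For calibrated Markov loops, we have determined how much true improvement a given mean coherence guarantees, and the level below which the quality can fall.

The results have limitations. The calibration set must be known, and it must absorb any irreversibility of the generator. The gain is certified from the first attempt, and not over a recent window alone. Theorem 2 is optimal among guarantees in terms of the mean coherence, and other statistics may certify more on a particular loop. Finally, the constants in (1) require a long memory and give nothing at the value $\tau=5$ used in the experiments of Anonymous (2026). Appendix D gives a certificate with small constants for the case $\eta=0$.

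## A EXTENDED RELATED WORK

**Evaluators as acceptance rules.** A Bradley–Terry choice is the acceptance rule of Barker (1965), a fact that Sanborn & Griffiths (2007) use to sample from human preferences. The declining loops of Theorem 2(ii) are ratchets in the spirit of Parrondo's paradox (Harmer & Abbott, 1999). Our contribution on this side is to show that they are extremal.

**Inference of entropy production.** The sum of the margins along a path is the log-likelihood ratio between the path and its reversal, which is the subject of fluctuation theorems (Crooks, 1999). The function $\Phi$ is the entropy production of a biased walk, and it is familiar from refined uncertainty relations (Vo et al., 2022). Kim et al. (2020) estimate entropy production with a variational objective, of which the score in Lemma C.1.1 is a tempered form. Skinner & Dunkel (2021) and Ehrich (2021) minimize entropy production over hidden models that match observed steady-state statistics. These works do not give confidence bounds that are uniform over unknown transient chains.

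**Tools.** Pairing forward and backward martingales goes back to Lyons & Zheng (1988), and Naor et al. (2006) use it to bound the displacement of stationary reversible chains. Lemma C.1.2 is a multiplicative version with unequal weights, for chains that need be neither stationary nor reversible. The Gaussian perturbation that removes the dimension in Lemma C.1.4 follows Catoni & Giulini (2017). Appendix D uses the method of mixtures as in Abbasi-Yadkori et al. (2011).

## B NOTATION

| Symbol | Meaning |
|---|---|
| $p$, $K$ | the law of the first attempt and the transition matrix |
| $u$, $w$, $\Delta$ | the update, the margin and the change in quality of an edit |
| $G_n$, $N_n$ | the gain and the number of changes after $n$ rounds |
| $\tau$, $\lambda$, $c_k$ | the memory, the decay and the coherence |
| $\beta$, $\eta$, $\alpha$ | the slope and the error of the evaluator, and the weight of backward time |
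| $R$, $g$, $\Psi_R$, $c^*$ | the calibration set, its envelope, the rate and the critical coherence |
| $B_n(c)$ | the shortfall of the coherence below $c$ |

## C PROOFS OF THE RESULTS IN THE MAIN TEXT

### C.1 Proof of Theorem 1

Fix $\alpha\in(0,1/2]$ and put $\rho=1-2\alpha$. For $|m|\le1$, define

$$\varphi(m)=\frac1\alpha\int_{\rho m}^{m}\operatorname{artanh}y\,dy=\frac1\alpha\sum_{i\ge1}\frac{1-\rho^{2i}}{2i(2i-1)}\,m^{2i},$$

and let $\varphi^*(z)=\max_{|m|\le1}(mz-\varphi(m))$. The coefficients of the series are positive, and the first is $2(1-\alpha)$. Hence $y\mapsto\varphi(\sqrt y)$ is convex and $\varphi''\ge4(1-\alpha)$. The derivative

$$\varphi'(m)=\frac{\operatorname{artanh}m-\rho\operatorname{artanh}(\rho m)}{\alpha}$$

is an odd increasing bijection from $(-1,1)$ to $\mathbb R$. Therefore $\varphi^*$ is even, $\varphi^*(0)=0$, and

$$0\le(\varphi^*)''\le\frac1{4(1-\alpha)}\le\frac12.\tag{C.1}$$

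For $r\le1$, let $\psi(r)=\min_{r^+\le m\le1}(\varphi(m)-\eta m)$. We use four facts.

(a) We have $\psi(r)=-\varphi^*(\eta)$ for $r\le0$. For $0<r<1$, we have $\psi(r)=br-\varphi^*(b+\eta)$ with $b=(\varphi'(r)-\eta)^+$. Indeed, if $\varphi'(r)\ge\eta$ then both sides equal $\varphi(r)-\eta r$, and otherwise both equal the unconstrained minimum $-\varphi^*(\eta)$.

(b) The map $z\mapsto\varphi^*(\sqrt z+\eta)$ is concave on $[0,\infty)$. It is the maximum over $y\in[0,1]$ of $\sqrt{yz}+\eta\sqrt y-\varphi(\sqrt y)$, which is jointly concave in $(y,z)$.

(c) The map $z\mapsto\psi(\sqrt z)$ is convex and non-decreasing, since it is the minimum over $y\in[z,1]$ of a convex function of $y$. The same holds for $z\mapsto\Phi_\eta(\sqrt z)$.

(d) We have $\psi(r)\ge\Phi_\eta((1-\alpha)r)-\alpha\eta$. Indeed, the convexity of $\operatorname{artanh}$ on $[0,1)$ gives $\varphi(m)\ge2m\operatorname{artanh}((1-\alpha)m)\ge\Phi((1-\alpha)m)$ for $m\ge0$.

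**Lemma C.1.1 (a forward and a backward bet).** *There are positive functions $f_+$ and $f_-$ on $\mathbb R$ such that*

$$(1-\alpha)f_+(z)+\alpha f_-(z)=1,\qquad f_+(z)^{1-\alpha}f_-(-z)^\alpha=e^{\alpha(z-\varphi^*(z))}.$$

*Proof.* Write $z=\varphi'(m)$, so that $-z=\varphi'(-m)$, and put $f_\pm(z)=(1\pm m)/(1+\rho m)$. The first identity is immediate. Since $\log(1\pm y)=\frac12\log(1-y^2)\pm\operatorname{artanh}y$, the logarithm of the product in the second identity is

$$\log(1+m)-(1-\alpha)\log(1+\rho m)-\alpha\log(1-\rho m)=\alpha z+\tfrac12\log\frac{1-m^2}{1-\rho^2m^2}.$$

A primitive of $\operatorname{artanh}y$ is $y\operatorname{artanh}y+\frac12\log(1-y^2)$. The last term therefore equals $\alpha(\varphi(m)-m\varphi'(m))=-\alpha\varphi^*(z)$. □

**A norm on functions of paths.** Let $J$ be a substochastic matrix with symmetric support. An *edge* is a pair with $J(x,y)>0$, and a *path* $\gamma=(x_0,\dots,x_k)$ is a sequence of $k$ consecutive edges. For a non-negative function $F$ on the paths of a fixed length $k$, let

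$$T_F(x,y)=\sum_{\gamma:\,x_0=x,\ x_k=y}F(\gamma)\prod_{t=1}^kJ(x_{t-1},x_t)^{1-\alpha}J(x_t,x_{t-1})^\alpha,$$

$$\|F\|_*=\sup_{\mu,\nu}\sum_{x,y}\mu(x)^{1-\alpha}\,T_F(x,y)\,\nu(y)^\alpha,$$

where $\mu$ and $\nu$ range over probability vectors. By duality, $\|F\|_*$ is the operator norm of $T_F$ on $\ell^{1/\alpha}$. It is monotone in $F$ and subadditive over sums and integrals.

Let $F\otimes F'$ denote the product of $F$ on an initial part of a path and $F'$ on the rest. Then $T_{F\otimes F'}=T_FT_{F'}$, so $\|F\otimes F'\|_*\le\|F\|_*\|F'\|_*$.

For an antisymmetric real function $z$ on edges, write $z_t=z(x_{t-1},x_t)$ and

$$F_z(\gamma)=\exp\Big(\alpha\sum_t\big(z_t-\varphi^*(z_t)\big)\Big).$$

**Lemma C.1.2 (a fixed bet).** *For every length, $\|F_z\|_*\le2$.*

*Proof.* Length zero gives the identity matrix, so let $k\ge1$. At a state $x$ with a non-zero row, define

$$Z_\pm(x)=\sum_yJ(x,y)f_\pm(z(x,y)),\qquad P_\pm(x,y)=\frac{J(x,y)f_\pm(z(x,y))}{Z_\pm(x)},$$

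and let the other rows of $P_\pm$ vanish. By Lemma C.1.1 and antisymmetry, the summand of $T_{F_z}$ equals

$$\prod_{t=1}^k\big(Z_+(x_{t-1})P_+(x_{t-1},x_t)\big)^{1-\alpha}\big(Z_-(x_t)P_-(x_t,x_{t-1})\big)^\alpha.$$

We have $(1-\alpha)Z_++\alpha Z_-\le1$. Each interior state therefore contributes a factor $Z_+^{1-\alpha}Z_-^\alpha\le1$. The two ends together contribute at most $(1-\alpha)^{-(1-\alpha)}\alpha^{-\alpha}\le2$. So the summand is at most

$$2\prod_{t=1}^kP_+(x_{t-1},x_t)^{1-\alpha}P_-(x_t,x_{t-1})^\alpha.\tag{C.2}$$

Each of $\mu(x_0)\prod_tP_+(x_{t-1},x_t)$ and $\nu(x_k)\prod_tP_-(x_t,x_{t-1})$ sums to at most one over the paths. Hölder's inequality completes the proof. □

From now on, $e$ is a fixed antisymmetric function on edges with $|e|\le\eta$.

**Lemma C.1.3 (a sum over scales).** *Let $E_j$, $j\in\mathbb Z$, be sets of edges such that every edge lies in at most $L$ of them. Let $I_j=\mathbf 1_{E_j}F_e$ on paths of length one. Let the functions $H_j$ have a common length and satisfy $\|H_j\|_*\le2$. Then*

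$$\Big\|\sum_jI_j\otimes H_j\otimes I_j\Big\|_*\le8L.$$

*Proof.* Take $P_\pm$ from the preceding proof with $z=e$. For given $\mu$ and $\nu$, put

$$a_j=\sum_{(x,y)\in E_j}\mu(x)P_+(x,y),\qquad b_j=\sum_{(x,y)\in E_j}\nu(y)P_-(y,x).$$

Both sequences sum to at most $L$. By (C.2) and Hölder's inequality in $y$,

$$(T_{I_j}\nu^\alpha)(x)\le2\Big(\sum_y\mathbf 1_{E_j}(x,y)\,\nu(y)P_-(y,x)\Big)^\alpha.$$

Thus $\|T_{I_j}\nu^\alpha\|_{1/\alpha}\le2b_j^\alpha$. In the same way, $\|\mu^{1-\alpha}T_{I_j}\|_{1/(1-\alpha)}\le2a_j^{1-\alpha}$. The sum that defines the norm is therefore at most $8\sum_ja_j^{1-\alpha}b_j^\alpha\le8L$. □

**Lemma C.1.4 (one window).** *Let $a=4/\sqrt\alpha$. On paths of length $k\ge1$, let $S=\sum_tu_t$, $V=\sum_t\|u_t\|^2$, $c=\|S\|^2/(kV)$ and*

$$H=\exp\Big(\alpha\sum_te_t+\alpha k\,\psi\big(\sqrt c-a/\sqrt k\big)\Big).$$

*Then $\|H\|_*\le(5k)^4$.*

*Proof.* Let $E_j$ be the set of edges with $2^{j-1}/k<\|u\|\le2^j$. An edge lies in at most $1+\log_2(2k)\le2k$ of these sets. On paths of any given length, define

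$$H_j=\sum_{i\in\mathbb Z}\frac{2^{-|i|}}3\int F_{e+\langle\vartheta,u\rangle}\ \mathcal N(0,4^{i-j}I_d)(d\vartheta).$$

The weights sum to one, so $\|H_j\|_*\le2$ by Lemma C.1.2. We claim that

$$H\le F_e+9k\sum_{1\le s<s'\le k}F_e\otimes\Big(\sum_jI_j\otimes H_j\otimes I_j\Big)\otimes F_e,\tag{C.3}$$

where the two factors $I_j$ occupy the steps $s$ and $s'$. Given the claim, Lemmas C.1.2 and C.1.3 yield

$$\|H\|_*\le2+9k\cdot\frac{k^2}2\cdot2\cdot16k\cdot2\le(5k)^4.$$

To prove (C.3), fix a path and put $r=\sqrt c-a/\sqrt k$. If $r\le0$, then $H\le F_e$ by fact (a). So let $r>0$. Then $\|S\|>a\sqrt V$ and $k>a^2=16/\alpha\ge32$. Let $b$ be as in fact (a).

*The scale.* Choose $j$ with $2^{j-1}<\max_t\|u_t\|\le2^j$. Let $s$ and $s'$ be the first and the last step in $E_j$, and let $S'$ be the sum of the updates strictly between them. The updates outside $[s,s']$ have total norm at most $2^{j-1}\le\sqrt V$. Hence $\|S'\|\ge\|S\|-3\sqrt V>0$, and in particular $s<s'$.

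*The direction.* Put $v=\sqrt{V/k}$ and $\theta=bS'/(v\|S'\|)$. Then

$$\langle\theta,S'\rangle\ge b\big(k\sqrt c-3\sqrt k\big).\tag{C.4}$$

Let $z_t=e_t+\langle\theta,u_t\rangle$ for $s<t<s'$, and $z_t=e_t$ otherwise. Since $\varphi^*$ is even and convex, fact (b) gives

$$\sum_{t=1}^k\varphi^*(z_t)\le\sum_{t=1}^k\varphi^*\big(\eta+b\|u_t\|/v\big)\le k\,\varphi^*(\eta+b).\tag{C.5}$$

*The cost of the Gaussian mixture.* Consider the steps strictly between $s$ and $s'$. Change the measure from $\mathcal N(0,\sigma^2I_d)$ to $\mathcal N(\theta,\sigma^2I_d)$, and apply Jensen's inequality and then (C.1). This gives

$$\log\int F_{e+\langle\vartheta,u\rangle}\,\mathcal N(0,\sigma^2I_d)(d\vartheta)\ \ge\ \log F_{e+\langle\theta,u\rangle}-\frac{\alpha\sigma^2V}4-\frac{\|\theta\|^2}{2\sigma^2}.$$

With $y=\sigma^2v^2$, the loss is $\alpha ky/4+b^2/(2y)$. Put $y_0=(b+k^{-1/2})/\sqrt{\alpha k}$, and choose $i$ so that $\sigma^2=4^{i-j}$ gives $y_0\le y<4y_0$. The loss is then at most

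$$\tfrac32\big(b+k^{-1/2}\big)\sqrt{\alpha k}\ \le\ \tfrac32\,b\sqrt{\alpha k}+\log3.\tag{C.6}$$

*The weight of this $i$.* Since $1-r\ge a/\sqrt k$,

$$b\le\varphi'(r)\le\frac1{\alpha(1-r)}\le\frac14\sqrt{\frac k\alpha}.$$

Using $k>16/\alpha$, we obtain $1/k\le y\le1/\alpha+4/(k\sqrt\alpha)\le k/4$. Also $1\le2^j/v\le2\sqrt k$. Therefore $2^i=\sqrt y\,2^j/v$ lies in $[k^{-1/2},k]$, and $2^{-|i|}\ge1/k$.

Finally, $3+3/(2\sqrt\alpha)\le a$. By (C.4)–(C.6), the term with indices $(s,s',j)$ in the sum in (C.3) is therefore at least

$$\frac1{9k}\exp\Big(\alpha\sum_te_t+\alpha k\big(br-\varphi^*(b+\eta)\big)\Big).$$

By fact (a), this equals $H/(9k)$, which proves the claim. □

**Lemma C.1.5 (from windows to the decay).** *On paths of length $N$, let*

$$\Gamma_N=\sum_{t=1}^N\Big[\psi\Big(\sqrt{c_t}-\frac6{\sqrt{\alpha\tau}}\Big)-\frac{8\log(5\tau)}{\alpha\tau}\Big].$$

*Then $\big\|\exp\big(\alpha\sum_te_t+\alpha\Gamma_N\big)\big\|_*\le2$.*

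*Proof.* Let $S_{t,k}$ and $V_{t,k}$ be the sums of $u_i$ and of $\|u_i\|^2$ over $\max\{t-k,0\}<i\le t$. Put

$$c_{t,k}=\frac{\|S_{t,k}\|^2}{kV_{t,k}},\qquad r_{t,k}=\big(\sqrt{c_{t,k}}-a/\sqrt k\big)^+,\qquad\bar\psi=\psi+\varphi^*(\eta).$$

By facts (a) and (c), the map $z\mapsto\bar\psi(\sqrt z)$ is convex, non-decreasing and zero at zero. For a residue $o$ modulo $k$, let

$$Y_{k,o}=\alpha\sum_{t=1}^N\big(e_t-\varphi^*(\eta)\big)+\sum_{1\le t\le N,\ t\equiv o}\Big(\alpha k\,\bar\psi(r_{t,k})-4\log(5k)\Big).$$

The windows that end at the steps $t\equiv o$ partition an initial part of the path. Only the first can have a length $k'<k$. For that window $r_{t,k}=\sqrt{k'/k}\,r_{t,k'}$, so $k\bar\psi(r_{t,k})\le k'\bar\psi(r_{t,k'})$. Apply Lemma C.1.4 to each window, and Lemma C.1.2 with $z=e$ to the rest of the path. This gives $\|\exp Y_{k,o}\|_*\le2$.

Give each pair $(k,o)$ the weight $\omega_k=(1-\lambda)^2\lambda^{k-1}$. These weights sum to $\sum_kk\omega_k=1$. By Jensen's inequality, $Y=\sum_{k,o}\omega_kY_{k,o}$ also satisfies $\|\exp Y\|_*\le2$. Moreover,

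$$Y=\alpha\sum_{t=1}^N\Big(e_t-\varphi^*(\eta)+\sum_kk\omega_k\,\bar\psi(r_{t,k})\Big)-4N\sum_k\omega_k\log(5k).$$

We have $\sum_k\omega_k=1-\lambda=2/(\tau+1)$. The concavity of the logarithm therefore gives

$$4\sum_k\omega_k\log(5k)\le4(1-\lambda)\log\frac5{1-\lambda}\le\frac{8\log(5\tau)}\tau.$$

Since $\sum_{k>j}\omega_k=(1-\lambda)\lambda^j$, we also have $M_t=\sum_k\omega_kS_{t,k}$ and $V_t=\sum_k\omega_kV_{t,k}$. The inequalities of Cauchy–Schwarz and Minkowski then give

$$\sqrt{c_t}\le\Big(\sum_kk\omega_kc_{t,k}\Big)^{1/2}\le\Big(\sum_kk\omega_kr_{t,k}^2\Big)^{1/2}+a\sqrt{1-\lambda}.$$

Here $a\sqrt{1-\lambda}\le6/\sqrt{\alpha\tau}$. By Jensen's inequality once more,

$$\sum_kk\omega_k\bar\psi(r_{t,k})\ge\bar\psi\big(\sqrt{c_t}-6/\sqrt{\alpha\tau}\big).$$

Hence $Y\ge\alpha\sum_te_t+\alpha\Gamma_N$. □

**Completion of the proof.** Let $\ell(x)=1-K(x,x)$. Put $J(x,y)=K(x,y)/\ell(x)$ on edits, and $J=0$ elsewhere. Fix $1\le N\le n$ and a path $\gamma$ of $N$ edits.

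Consider the event that $N_n=N$ and the changes follow $\gamma$. It requires a first change within $n$ rounds, which from $x_0$ has probability at most $\min\{1,n\ell(x_0)\}\le(n\ell(x_0))^\alpha$. The time of that change is independent of the artifacts visited. So the event has probability at most

$$p(x_0)\,(n\ell(x_0))^\alpha\prod_tJ(x_{t-1},x_t).$$

The total margin $W=\sum_tw_t$ telescopes to

$$\exp(-W)=\frac{p(x_N)\ell(x_N)\prod_tJ(x_t,x_{t-1})}{p(x_0)\ell(x_0)\prod_tJ(x_{t-1},x_t)}.$$

Multiply the probability bound by $F(\gamma)\exp(-\alpha W)$, use $\ell(x_N)\le1$, and sum over $\gamma$. For every $F\ge0$, this gives

$$\mathbb E\big[F\exp(-\alpha W)\,\mathbf 1\{N_n=N\}\big]\le n^\alpha\|F\|_*.$$

Now take $e=w-\beta\Delta$, so that $\sum_te_t-W=-\beta G_n$. Lemma C.1.5 gives

$$\mathbb E\big[\exp\big(\alpha(\Gamma_N-\beta G_n)\big)\mathbf 1\{N_n=N\}\big]\le2n.$$

By Markov's inequality, the event that $N_n=N$ and $\beta G_n<\Gamma_N-\alpha^{-1}\log(4n^4/\delta)$ has probability at most $\delta/(2n^3)$. The sum over all $1\le N\le n$ is $\delta\pi^2/12<\delta$. Outside these events, fact (d) gives (1) whenever $N_n\ge1$. When $N_n=0$, inequality (1) is trivial. □

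### C.2 Proof of Theorem 2

We use the following case of the minimax theorem of Sion (1958). Let $X$ be compact and convex and $Y$ convex, both in Euclidean spaces. If a continuous real function $L$ is convex in $x$ and concave in $y$, then $\min_X\sup_YL=\sup_Y\min_XL$.

**Part (i).** For $s>0$, let $h(s)=\max_{(w,\Delta)\in R}(sw-\Delta)$. This function is convex, and it equals $\max_R|sw-\Delta|\ge0$ because $R=-R$. For $w\ge0$, the minimax theorem gives

$$\sup_{s>0}\big(sw-h(s)\big)=\sup_{s>0}\ \min_{(w',\Delta')\in\operatorname{conv}R}\big(\Delta'+s(w-w')\big)=\begin{cases}g(w),&w\le w_{\max},\\+\infty,&w>w_{\max}.\end{cases}$$

For $z\in[0,1)$, put

$$L(z,s)=s\,\Phi(\sqrt z)-h(s)\sqrt z=\sqrt z\,\big(2s\operatorname{artanh}\sqrt z-h(s)\big).$$

This function is convex in $z$ and concave in $s$. Let $z_1=(1+c_{\max})/2$. By the two displays, $\min_{z\in[c,z_1]}\sup_sL(z,s)=\Psi_R(c)$, and the minimum is attained at some $z_0\le c_{\max}$. The minimax theorem now gives an $s>0$ with $L(\cdot,s)\ge\Psi_R(c)-\zeta/4$ on $[c,z_1]$.

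We have $L(z_0,s)\le\Psi_R(c)$ and $1-z_1\le z_1-z_0$. Convexity in $z$ therefore extends the bound to $L(\cdot,s)\ge\Psi_R(c)-\zeta/2$ on all of $[c,1)$.

Set $\beta=1/s$ and $\eta=h(s)/s$. Every $R$-calibrated loop then satisfies the hypothesis of Theorem 1, and

$$s\,\Phi_\eta(\sqrt c)\ge\Psi_R(c)-\zeta/2.$$

Let $\chi(c_k)$ denote $s$ times the bracket in (1). The function $\Phi_\eta$ is continuous and $c<1$. We can therefore choose $\zeta'>0$ and $\alpha$ small, and then $\tau_0$ large, so that

$$\chi\big((c-\zeta')^+\big)\ge\Psi_R(c)-\zeta\qquad\text{for all }\tau\ge\tau_0.$$

Write $N=N_n$. The claim is trivial for $N=0$, so let $\bar c$ be the mean of $c_1,\dots,c_N$. For any $\varepsilon\ge0$, Minkowski's inequality shows that the root mean square of the numbers $(\sqrt{c_k}-\varepsilon)^+$ is at least $\sqrt{\bar c}-\varepsilon$. Fact (c) then gives $\sum_k\chi(c_k)\ge N\chi(\bar c)$. On the event of Theorem 1,

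$$G_n\ge N\chi(\bar c)-\frac{4s}\alpha\log\frac{2n}\delta.$$

If $B_n(c)\le\zeta'N$, then $\bar c\ge(c-\zeta')^+$, and the claim follows because $\chi$ is non-decreasing. Otherwise $N<B_n(c)/\zeta'$. Since $\chi$ is bounded below uniformly in $\tau\ge\tau_0$, we then have $N\chi(\bar c)\ge(\Psi_R(c)-\zeta)N-CB_n(c)$ for a suitable $C$.

**Part (ii).** The function $g$ is finite, convex and lower semicontinuous on a closed interval, so it is continuous. Choose $m\in(\sqrt c,\sqrt{c_{\max}}]$ such that $\bar w=2\operatorname{artanh}m$ satisfies $m\,g(\bar w)\le\Psi_R(c)+\zeta/2$. Let $(w',\Delta')\in\operatorname{conv}R$ attain $g(\bar w)$, so that $w'\ge\bar w$ and $\Delta'=g(\bar w)$.

*The edits.* The point $(w',\Delta')$ lies on the boundary of a planar convex hull, so it equals $\pi R_1+(1-\pi)R_2$ for some $R_1,R_2\in R$ and $\pi\in[0,1]$. For integers $x\ge0$, let $(w_x,\Delta_x)=R_1$ if $\lfloor(x+1)\pi\rfloor>\lfloor x\pi\rfloor$, and $(w_x,\Delta_x)=R_2$ otherwise. Then, uniformly in $x$,

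$$\sum_{y<x}(w_y,\Delta_y)=x\,(w',\Delta')+O(1).\tag{C.7}$$

*The loop.* Let the artifacts be $0,1,\dots,n^2$, and let $a_0=1/(1+e^{w_{\max}})$. Put

$$K(x,x\pm1)=a_0\frac{1\pm m}2,\qquad p(x)\propto\exp\sum_{y<x}(\bar w-w_y),\qquad q(x)=\sum_{y<x}\Delta_y,\qquad u(x,y)=y-x.$$

Moves out of the interval are omitted, and the remaining probability stays at $x$. The edit $(x,x+1)$ has margin $(w_x-\bar w)+\bar w=w_x$ and changes the quality by $\Delta_x$. So the loop is $R$-calibrated.

Let the evaluator accept with probability $A=1/(1+e^{-w})\ge a_0$. Let the generator be $Q=K/A$ on edits, and let it propose the current artifact with the remaining probability. This is possible because the rows of $K/A$ sum to at most one over edits. Since $A(x,y)/A(y,x)=e^{w(x,y)}$, the generator is reversible.

*Its behavior.* By (C.7), the law $p$ is within a constant factor of a non-increasing function. Hence $\xi_0\le n^2-n$ with probability $1-O(1/n)$, and then the upper end plays no role during $n$ rounds. Each round is a change with conditional probability at least $a_0/2$, so $N=N_n\ge a_0n/4$ with probability tending to one.

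The updates can be generated from independent signs of mean $m>0$, where a negative sign drawn at the artifact $0$ is flipped. Let $\Sigma_k$ be the sum of the first $k$ signs before flipping. If the $j$-th flip occurs at change $k$, then $\xi_0+\Sigma_k+2j=1$. So the number of flips is at most $1+\sup_{k\ge0}(-\Sigma_k)$, which is almost surely finite. By the strong law of large numbers, $(\xi_n-\xi_0)/N\to m$ in probability. By (C.7),

$$G_n/N\to m\Delta'\le\Psi_R(c)+\zeta/2\qquad\text{in probability.}$$

Finally, $V_k\le1$ gives $c_k\ge M_k^2$. The sum $\sum_{k\le N}M_k=\sum_{t\le N}(1-\lambda^{N-t+1})u_t$ differs from $\xi_n-\xi_0$ by at most $\tau$. Therefore

$$\bar c\ge\Big(\frac1N\sum_{k\le N}M_k\Big)^2\to m^2>c\qquad\text{in probability,}$$

and $B_n(c)=0$ with probability tending to one.

**Part (iii).** If $w^*<w\le w_{\max}$, then every point of the compact set that defines $g(w)$ has $\Delta'>0$. So $g(w)>0$, and hence $\Psi_R(c)>0$ for $c>c^*$.

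Now let $c<c^*$, and choose $m\in(\sqrt c,\sqrt{c^*})$. The set $R$ contains a point with $\Delta<0$. Mixing a small multiple of it with a point that attains $w^*$ shows that $g(2\operatorname{artanh}m)<0$. Hence $\Psi_R(c)<0$.

If $\operatorname{conv}R$ has an interior point, then by symmetry it contains a neighborhood of the origin, so $w^*>0$. Otherwise it is a segment with endpoints $\pm(w_{\max},\Delta_1)$. In that case $w^*=0$ exactly when $\Delta_1>0$. □

### C.3 Proof of Theorem 3

Since $\kappa_k$ is non-decreasing, the changes that were not scored at the cap are the first $k_n$ changes. Each later change scores at least $\kappa-\tau c_k\ge\tau(1/2-c_k)$, and each unchanged round scores at least zero.

After the warm-up, the floored cumulative sum is at least the sum of the scores since any earlier round. Up to and including the stop, it is at most $\Lambda^*+\kappa\le D\tau/2$. Therefore

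$$\sum_{k_n<k\le N_n}(1/2-c_k)\le D/2,\qquad\text{and so}\qquad B_n(1/2)\le(k_n+D)/2.$$

Theorem 2(i) holds at all rounds at once, so it holds at these rounds, which gives the claim. □

## D SUPPORTING RESULTS

When $\eta=0$, Lemma C.1.2 also gives a certificate with small constants. It is a single-trajectory counterpart of the multidimensional uncertainty relation of Dechant (2019).

**Theorem D.1 (a certificate for a fixed round).** *Let Assumption 1 hold with $w=\beta\Delta$ on every edit. Fix $n\ge1$, $b>0$, $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. Let $S=\sum_{k\le N_n}u_k$ and $\Sigma=\sum_{k\le N_n}u_ku_k^\top$. With probability at least $1-\delta$,*

$$\beta G_n\ \ge\ 2(1-\alpha)\,S^\top(bI_d+\Sigma)^{-1}S-\frac1{2\alpha}\log\det(I_d+\Sigma/b)-\frac1\alpha\log\frac2\delta.$$

*Proof.* Use the norm of Appendix C.1 with $J=K$, on paths of $n$ rounds, and set $u(x,x)=0$. The margins sum to $\beta G_n$. Taking $\mu=\nu=p$ in the definition of the norm therefore gives $\mathbb E[F\exp(-\alpha\beta G_n)]\le\|F\|_*$ for every $F\ge0$.

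Let $z=4(1-\alpha)\langle\theta,u\rangle$ and $\kappa'=4\alpha(1-\alpha)$. By (C.1), we have $\varphi^*(z)\le z^2/(8(1-\alpha))$, so

$$F_z\ge\exp\big(\kappa'\langle\theta,S\rangle-\kappa'\,\theta^\top\Sigma\theta/2\big).$$

Integrating the right side against $\mathcal N(0,(\kappa'b)^{-1}I_d)$ gives

$$\det(I_d+\Sigma/b)^{-1/2}\exp\big(\kappa'\,S^\top(bI_d+\Sigma)^{-1}S/2\big).$$

This function has norm at most $2$ by Lemma C.1.2. Markov's inequality completes the proof. □
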